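# A short proof of strong convergence of the viscosity subgradient extragradient method for pseudomonotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of ur Rehman, Kumam and Sitthithakerngkiet that the viscosity subgradient extragradient method converges strongly for pseudomonotone, Lipschitz-type equilibrium problems in a real Hilbert space. After the usual extragradient estimate, one inequality for the unsquared distance to the limit gives the result. No preliminary proof of boundedness, division into cases, or auxiliary lemma on real sequences is needed. We take the hypotheses in the form that the original proof uses: the Lipschitz-type inequality applies at the iterates, which may be infeasible, and each half-space contains the feasible set. Two examples show that the theorem is false if either requirement is omitted.

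**Keywords:** equilibrium problem; pseudomonotone bifunction; viscosity approximation; subgradient extragradient method; strong convergence

**Mathematics Subject Classification:** 47H05, 47H10, 47J25

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $\mathcal H$, and let $f:\mathcal H\times\mathcal H\to\mathbb R$ satisfy $f(y,y)=0$ for $y\in C$. The *equilibrium problem* [4, 8] reads

$$\text{find } z\in C \text{ such that } f(z,y)\ge 0\quad \forall y\in C. \tag{EP}$$

We write $S$ for its solution set and use the following hypotheses.

- **(a1)** *Pseudomonotonicity:* if $x,y\in C$ and $f(x,y)\ge0$, then $f(y,x)\le0$.
- **(a2)** *Lipschitz-type condition* [15]: there are $c_1,c_2>0$ such that, for $x,z\in\mathcal H$ and $y\in C$,
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2 .$$
- **(a3)** If $x_n\in C$ and $x_n\rightharpoonup x$, then $\limsup_n f(x_n,y)\le f(x,y)$ for every $y\in C$.
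- **(a4)** For every $x\in\mathcal H$, the function $f(x,\cdot)$ is convex and has a subgradient at every point of $\mathcal H$.

Tran et al. [18] carried Korpelevich's extragradient method [12] over to (EP). For variational inequalities, Censor et al. [6] replaced the second projection onto $C$ by a projection onto a half-space. Strongly convergent Halpern versions were given by Kraikaew and Saejung [13] and, for (EP), by Hieu [10]. Ur Rehman et al. [19, Theorem 3.1] then replaced the Halpern anchor by a contraction, as in Moudafi's viscosity method [16]. Their theorem is the subject of this article.

The proofs of such results known to us start from an extragradient estimate and continue in four stages:

1. prove that the whole sequence is bounded;
2. derive a second recursion, for the squared distance to the limit;
3. identify the weak limit of a suitable subsequence;
4. apply a convergence lemma for real sequences.

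In [19], the last two stages are carried out in two separate cases, using lemmas of Xu [20] and Maingé [14]. The lemmas of Saejung and Yotkaew [17] and of He and Yang [9] shorten the presentation by absorbing the two cases into their own proofs. A concise example, for Halpern iterations, is [11, Theorem 2.3]; see [1] for a general viscosity theorem. The cases can also be avoided by moving the residual, divided by the viscosity parameter, into the error term of Xu's lemma. All of these routes keep the four stages.

Our proof keeps the third stage and replaces the others by one inequality and a summation. We look only at steps where the distance to the limit stays above a threshold and fails to drop by a fixed multiple of the viscosity parameter. At those steps, inequality (3.6) gives at once boundedness, vanishing residuals, and separation from $S$ by a hyperplane. These three properties cannot hold along infinitely many steps.

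Several ingredients are borrowed. Lemmas 2.1 and 2.2 are standard, and Claim 1 is the estimate of [10, 18, 19] with the comparison point left free. Attention to steps without descent goes back to [14, 17]. Dividing the residual by the viscosity parameter is a known device; see, for example, [7]. The alternative "small or decreasing" is familiar from subgradient methods, and related arguments in Euclidean space appear in [2, Lemma 3.1] and [5]. Our contribution is to combine these ideas in (3.6), so that the other stages become unnecessary.

Two points in the statement of [19] need care. Condition (a2) is printed there for points of $C$ only, but it is applied in [19, (3.6)] to iterates that may lie outside $C$. Also, the algorithm does not say which subgradient defines the half-space, whereas [19, Remark 3.1] uses one for which the half-space contains $C$. We follow the usage of that proof on both points. Without either one the statement is false (Examples 5.1 and 5.2).

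Section 2 proves two elementary lemmas, and Section 3 contains the algorithm and the convergence proof. Section 4 treats variational inequalities and fixed points. Section 5 gives the two examples.

## 2. Background

The metric projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive and satisfies $\langle x-P_Dx,\,y-P_Dx\rangle\le0$ for $y\in D$. Such a set is weakly closed, and every bounded sequence in $\mathcal H$ has a weakly convergent subsequence [3].

For a convex function $\varphi:\mathcal H\to\mathbb R$, put
$$\partial\varphi(x)=\{\omega\in\mathcal H:\ \varphi(y)-\varphi(x)\ge\langle\omega,y-x\rangle\ \ \forall y\in\mathcal H\}.$$
If $\partial\varphi(x)\neq\emptyset$, this inequality shows that $\varphi$ is lower semicontinuous at $x$. We write $\partial_2f(u,x)$ for the subdifferential of $f(u,\cdot)$ at $x$.

**Lemma 2.1.** *Let $\varphi:\mathcal H\to\mathbb R$ be convex and $u,x,y\in\mathcal H$. Suppose that either*

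*(i) $x$ minimizes $\varphi+\frac12\|u-\cdot\|^2$ over a convex set containing $y$, or*

*(ii) $\langle u-\omega-x,\,y-x\rangle\le0$ for some $\omega\in\partial\varphi(x)$.*

*Then*
$$2[\varphi(x)-\varphi(y)]\le\|u-y\|^2-\|u-x\|^2-\|x-y\|^2 .$$

*Proof.* The right side equals $2\langle x-u,y-x\rangle$. Under (i), comparing $x$ with $x+s(y-x)$ for $0<s<1$ and using convexity gives
$$0\le s[\varphi(y)-\varphi(x)]+s\langle x-u,y-x\rangle+\tfrac{s^2}{2}\|y-x\|^2 .$$
Divide by $s$ and let $s\to0$. Under (ii), $\varphi(x)-\varphi(y)\le\langle\omega,x-y\rangle\le\langle x-u,y-x\rangle$. ∎

**Lemma 2.2** (Minty's argument). *Under (a1), (a3) and (a4),*
$$S=\{z\in C:\ f(y,z)\le0\ \ \forall y\in C\}.$$
*In particular, $S$ is closed and convex.*

*Proof.* The inclusion $\subset$ follows from (a1). Conversely, let $z$ belong to the right side, let $y\in C$, and put $y_s=(1-s)z+sy$ for $0<s<1$. Then
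$$0=f(y_s,y_s)\le(1-s)f(y_s,z)+sf(y_s,y)\le sf(y_s,y).$$
Thus $f(y_s,y)\ge0$, and (a3) gives $f(z,y)\ge0$ as $s\to0$. The last assertion holds because each $f(y,\cdot)$ is convex and lower semicontinuous. ∎

## 3. Main results

Let $g:\mathcal H\to\mathcal H$ be a contraction with constant $\xi\in[0,1)$.

**Algorithm 1** (the method of [19]).

**Step 0.** Choose $u_0\in C$, $0<\rho<\min\{\frac1{2c_1},\frac1{2c_2}\}$, and $\chi_n\in(0,1)$ with $\chi_n\to0$ and $\sum_n\chi_n=\infty$.

**Step 1.** Put
$$v_n=\operatorname*{arg\,min}_{y\in C}\Big\{\rho f(u_n,y)+\tfrac12\|u_n-y\|^2\Big\}.$$

**Step 2.** Choose $\omega_n\in\partial_2f(u_n,v_n)$ such that
$$C\subset\mathcal H_n:=\{x\in\mathcal H:\ \langle u_n-\rho\omega_n-v_n,\,x-v_n\rangle\le0\},$$
and put
$$t_n=\operatorname*{arg\,min}_{y\in\mathcal H_n}\Big\{\rho f(v_n,y)+\tfrac12\|u_n-y\|^2\Big\}.$$

**Step 3.** Put $u_{n+1}=\chi_ng(u_n)+(1-\chi_n)t_n$, increase $n$ by one, and return to Step 1.

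**Remark 3.1.** The steps can always be performed, by the following textbook fact [3]. If $\varphi:\mathcal H\to\mathbb R$ is convex and lower semicontinuous and $D$ is nonempty, closed and convex, then $\varphi+\frac12\|u-\cdot\|^2$ has a unique minimizer $x$ on $D$, and some $\omega\in\partial\varphi(x)$ satisfies $\langle u-\omega-x,y-x\rangle\le0$ for all $y\in D$. The convergence proof makes no further use of this fact.

In [19] the iteration stops if $u_n=v_n$, in which case $u_n\in S$ by Lemma 2.1(i). We omit this test. Every infinite sequence generated with the test is also generated without it.

**Theorem 3.1.** *Suppose that (a1)–(a4) hold and $S\ne\emptyset$. Then every sequence $\{u_n\}$ generated by Algorithm 1 converges strongly to the unique point $u^*$ satisfying $u^*=P_S(g(u^*))$. It is enough that the inequality in (a2) hold for the triples $(x,y,z)=(u_n,v_n,t_n)$.*

*Proof.* By Lemma 2.2, $P_S\circ g$ is a well-defined contraction, so it has a unique fixed point $u^*\in S$. With $w=g(u^*)-u^*$, the projection inequality reads
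$$\langle w,z-u^*\rangle\le0\qquad\forall z\in S. \tag{3.1}$$
Put $\gamma=1-\xi\in(0,1]$, $\sigma=1-2\rho\max\{c_1,c_2\}>0$, and
$$d_n=\|u_n-u^*\|,\qquad \Delta_n=d_n-\|t_n-u^*\|,\qquad r_n=\|u_n-v_n\|^2+\|v_n-t_n\|^2 .$$

**Claim 1:** *For every $n$ and every $y\in C$,*
$$\|t_n-y\|^2+\sigma r_n\le\|u_n-y\|^2+2\rho f(v_n,y). \tag{3.2}$$

Both $y$ and $t_n$ lie in $\mathcal H_n$. Hence parts (i) and (ii) of Lemma 2.1 give, respectively,
$$
\begin{aligned}
2\rho[f(v_n,t_n)-f(v_n,y)]&\le\|u_n-y\|^2-\|u_n-t_n\|^2-\|t_n-y\|^2,\\
2\rho[f(u_n,v_n)-f(u_n,t_n)]&\le\|u_n-t_n\|^2-r_n .
\end{aligned}
$$
By (a2), $2\rho[f(u_n,t_n)-f(u_n,v_n)-f(v_n,t_n)]\le(1-\sigma)r_n$. The sum of these three inequalities is (3.2).

Since $f(v_n,u^*)\le0$ by (a1), the choice $y=u^*$ shows that
$$\Delta_n\ge0\qquad\text{and}\qquad\sigma r_n\le d_n^2-\|t_n-u^*\|^2\le2d_n\Delta_n. \tag{3.3}$$

**Claim 2:** *For every $\varepsilon>0$ there is $N$ such that*
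$$d_{n+1}\le\max\{2\varepsilon,\ d_n-\gamma\varepsilon\chi_n\}\qquad\forall n\ge N. \tag{3.4}$$

Otherwise there is an infinite set $I$ of indices $n$ with
$$d_{n+1}>2\varepsilon\qquad\text{and}\qquad d_n<d_{n+1}+\gamma\varepsilon\chi_n. \tag{3.5}$$
For $n\in I$, take the inner product of
$$u_{n+1}-u^*=(1-\chi_n)(t_n-u^*)+\chi_n\big(g(u_n)-g(u^*)\big)+\chi_nw$$
with the unit vector $e_n=(u_{n+1}-u^*)/d_{n+1}$. The Cauchy–Schwarz inequality and (3.5) give
$$
\begin{aligned}
d_{n+1}&\le(1-\chi_n)(d_n-\Delta_n)+\chi_n\xi d_n+\chi_n\langle w,e_n\rangle\\
&=(1-\gamma\chi_n)d_n-(1-\chi_n)\Delta_n+\chi_n\langle w,e_n\rangle\\
&\le(1-\gamma\chi_n)d_{n+1}+\gamma\varepsilon\chi_n-(1-\chi_n)\Delta_n+\chi_n\langle w,e_n\rangle .
\end{aligned}
$$
Rearranging and dividing by $\chi_n$, we obtain
$$\boxed{\ \gamma(d_{n+1}-\varepsilon)+\frac{1-\chi_n}{\chi_n}\,\Delta_n\ \le\ \langle w,e_n\rangle\ \le\ \|w\|\qquad(n\in I).\ } \tag{3.6}$$
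The first term on the left exceeds $\gamma\varepsilon$, and the second is nonnegative. Therefore, along $I$:

- **(A)** $d_{n+1}$ is bounded. By (3.5) and (3.3), so are $u_n$, $g(u_n)$ and $t_n$.
- **(B)** $\Delta_n\to0$, because $\chi_n\to0$. Hence $r_n\to0$ by (3.3).
- **(C)** $\langle w,u_{n+1}-u^*\rangle=d_{n+1}\langle w,e_n\rangle>2\gamma\varepsilon^2$.

By (A) and (B), we may shrink $I$ so that $v_n\rightharpoonup z\in C$ along $I$. Since $t_n-u_n\to0$, inequality (3.2) gives, for every $y\in C$,
$$2\rho f(v_n,y)\ge\|t_n-y\|^2-\|u_n-y\|^2\longrightarrow0 . \tag{3.7}$$
Thus $z\in S$ by (a3). On the other hand,
$$u_{n+1}-v_n=\chi_n\big(g(u_n)-t_n\big)+(t_n-v_n)\to0$$
along $I$, so (C) yields $\langle w,z-u^*\rangle\ge2\gamma\varepsilon^2$. This contradicts (3.1).

**Claim 3:** *$u_n\to u^*$.*

Fix $\varepsilon>0$. By induction from (3.4),
$$d_n\le\max\Big\{2\varepsilon,\ d_N-\gamma\varepsilon\sum_{k=N}^{n-1}\chi_k\Big\}\qquad\forall n\ge N .$$
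Since $\sum_k\chi_k=\infty$, we have $d_n\le2\varepsilon$ for all large $n$. As $\varepsilon$ was arbitrary, $d_n\to0$. ∎

**Remark 3.2.** For $g\equiv u_0$, the theorem gives convergence to $P_S(u_0)$ of the Halpern method of [10].

## 4. Applications

We briefly record the two customary special cases. For $\mathcal G:\mathcal H\to\mathcal H$ and $f(x,y)=\langle\mathcal G(x),y-x\rangle$, problem (EP) is the variational inequality
$$\text{find } z\in C\text{ such that }\langle\mathcal G(z),y-z\rangle\ge0\quad\forall y\in C. \tag{VIP}$$
Here $\omega_n=\mathcal G(u_n)$, the inclusion $C\subset\mathcal H_n$ is automatic, and Algorithm 1 becomes
$$v_n=P_C(u_n-\rho\mathcal G(u_n)),\quad t_n=P_{\mathcal H_n}(u_n-\rho\mathcal G(v_n)),\quad u_{n+1}=\chi_ng(u_n)+(1-\chi_n)t_n. \tag{4.1}$$
Below, $u_0$, $g$ and $\chi_n$ are as in Section 3.

**Corollary 4.1.** *Let $\mathcal G$ be $L$-Lipschitz on $\mathcal H$, let $0<\rho<1/L$, and let the solution set $S$ of (VIP) be nonempty. Suppose that $f$ satisfies (a1) and (a3), or that $\mathcal G$ is monotone on $C$. Then the sequence (4.1) converges strongly to $u^*=P_S(g(u^*))$.*

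*Proof.* Condition (a4) is clear. Condition (a2) holds with $c_1=c_2=L/2$, because
$$f(x,z)-f(x,y)-f(y,z)=\langle\mathcal G(x)-\mathcal G(y),z-y\rangle .$$
This settles the first alternative.

If $\mathcal G$ is monotone on $C$, then (a1) holds, and we replace the two uses of (a3). In Lemma 2.2, continuity of $\mathcal G$ suffices. After (3.7), the inequality $\langle\mathcal G(y),y-v_n\rangle\ge f(v_n,y)$ gives $f(y,z)\le0$ for all $y\in C$, so $z\in S$ by Lemma 2.2. ∎

**Corollary 4.2.** *Let $\mathcal T:\mathcal H\to\mathcal H$ map $C$ into $C$, and put $\mathcal G=\mathrm{Id}-\mathcal T$. Suppose that $\mathcal T$ is a $\kappa$-strict pseudocontraction on $\mathcal H$, that is, $0\le\kappa<1$ and*
$$\|\mathcal Tx-\mathcal Ty\|^2\le\|x-y\|^2+\kappa\|\mathcal Gx-\mathcal Gy\|^2\qquad\forall x,y\in\mathcal H .$$
*If $F=\{z\in C:\mathcal Tz=z\}\neq\emptyset$ and $0<\rho<(1-\kappa)/2$, then the sequence (4.1) converges strongly to $u^*=P_F(g(u^*))$.*

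*Proof.* Expanding the left side gives $\langle\mathcal Gx-\mathcal Gy,x-y\rangle\ge\frac{1-\kappa}2\|\mathcal Gx-\mathcal Gy\|^2$. So $\mathcal G$ is monotone and $\frac2{1-\kappa}$-Lipschitz. Clearly $F\subset S$, and taking $y=\mathcal Tz$ in (VIP) shows that $S\subset F$. Apply Corollary 4.1. ∎

## 5. Illustrations

The following examples justify our reading of the hypotheses of [19]. They play no part in the proof of Theorem 3.1. In both, $u_n\ne v_n$ for every $n$, so the stopping test never applies.

**Example 5.1** (Condition (a2) on $C$ alone is not enough). Let $\mathcal H=\mathbb R$, $C=[-1,0]$ and $f(x,y)=\mathcal G(x)(y-x)$, where
$$\mathcal G(x)=\begin{cases}-1,&x\le0,\\ 2x-1,&0\le x\le1,\\ x,&x\ge1.\end{cases}$$
On $C\times C$ we have $f(x,y)=x-y$. Hence (a1), (a3) and (a4) hold, $S=\{0\}$, and the inequality in (a2) holds on $C^3$ with $c_1=c_2=\frac14$.

Take $\rho=1$, $g\equiv2$, $\chi_n=\frac1{n+2}$ and $u_0=-1$. Whenever $u_n=-1$ or $u_n\ge1$, we have $u_n-\mathcal G(u_n)=0$, and therefore
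$$v_n=0,\qquad\mathcal H_n=\mathbb R,\qquad t_n=u_n+1 .$$
It follows that $u_1=1$ and $u_n\ge2$ for all $n\ge2$. The sequence does not approach $S$.

**Example 5.2** (The subgradient cannot be arbitrary). Let $C=\mathcal H=\mathbb R^2$, let $J$ be rotation through a right angle, and put
$$f(x,y)=\langle Jx,y-x\rangle+\varphi(y)-\varphi(x),\qquad\varphi(x)=6\max\{\|x\|-1,0\}.$$
Then $f(x,y)+f(y,x)=0$, conditions (a1)–(a4) hold with $c_1=c_2=\frac12$, and $0\in S$. Take $\rho=\frac12$, $g\equiv0$, $\chi_n=\frac1{n+10}$ and $\|u_0\|=1$. Then $u^*=0$.

Suppose that $\frac9{10}\le\|u_n\|\le3$, and put $x_n=u_n-\frac12Ju_n$. Then $\|x_n\|=\frac{\sqrt5}2\|u_n\|\in(1,4)$. Since $\rho\,\partial\varphi(v)=\{sv:0\le s\le3\}$ for unit vectors $v$, Step 1 gives $v_n=x_n/\|x_n\|$. This vector is not parallel to $u_n$.

Now disregard the requirement $C\subset\mathcal H_n$ and choose $\omega_n=Ju_n+6v_n\in\partial_2f(u_n,v_n)$. Then $u_n-\rho\omega_n-v_n=(\|x_n\|-4)v_n$, so
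$$\mathcal H_n=\{x:\langle v_n,x\rangle\ge1\}\qquad\text{and}\qquad\|t_n\|\ge1 .$$
The points $v_n$ and $t_n$ minimize $\rho\varphi+\frac12\|a-\cdot\|^2$ over $\mathcal H_n$ for $a=x_n$ and $a=u_n-\frac12Jv_n$, respectively. This minimizer is a nonexpansive function of $a$, as two applications of Lemma 2.1(i) show. Thus $\|t_n-v_n\|\le\frac12\|u_n-v_n\|\le2$, and $\|t_n\|\le3$.

Consequently $\|u_{n+1}\|=(1-\chi_n)\|t_n\|\in[\frac9{10},3]$. By induction this holds for all $n$, so $u_n\not\to u^*$.

## 6. Conclusion

Under the hypotheses used in its original proof, the strong convergence theorem of [19] follows from the extragradient estimate (3.2), inequality (3.6), and one weakly convergent subsequence. The separate boundedness proof, the second recursion, the division into cases and the lemmas on real sequences can all be dispensed with.
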